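# Convergence of Joint Safety Certificate and Policy Synthesis: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a safety certificate together with a control policy leads to a min–max–min problem, which can be trained by clipped stochastic gradient steps on three timescales. Ma et al. (2021) state that this training converges almost surely to a locally optimal policy, multiplier and certificate. That statement is false, so it cannot be proved at its stated strength. We give a scalar control problem that meets its assumptions, yet whose iterates stay bounded and fail to converge for every realization of the noise. We then prove a corrected theorem, which gives necessary and sufficient conditions for convergence to a regular local optimum. It covers the classical multi-timescale hypotheses on which the original argument relies, and it also allows several local optima. One elementary argument handles all three timescales. It uses calculus and the convergence of $L^2$-bounded martingales, and no theorem of stochastic approximation.

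## 1. Introduction

A safety certificate is useful only together with a policy that respects it, and with unknown dynamics both have to be learned. The FAC-SIS algorithm of Ma et al. (2021) learns them from a single Lagrangian. The policy descends quickly, a multiplier ascends more slowly, and the certificate descends slowest of all. The main theorem of that paper (its Section 4.2) asserts that the three parameter sequences converge almost surely to a locally optimal tuple.

Its proof treats the timescales separately and appeals to Borkar (2008, Chapter 6, Theorem 2). That result requires bounded iterates and globally stable equilibria that depend regularly on the slower variables. The proof also replaces the mean of a clipped gradient by the true gradient. None of these properties follows from the stated assumptions. In particular, the local minimizer that the policy is following can disappear as the multiplier moves, and training can then oscillate forever.

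Once the statement is repaired, a much simpler proof is available. All three updates share one objective, so the loss that a block could still gain by optimizing serves as its Lyapunov function. It is enough to show that the iterates eventually cannot leave a small sublevel set of this gap.

***Contributions.*** 1. We refute the original statement with an instance of FAC-SIS (Theorem 2). 2. We prove a corrected statement by one induction over the timescales (Theorem 1). The proof needs no interpolated trajectories, Gronwall estimates, chain recurrence or Lipschitz constants. 3. We recover the original conclusion under the classical hypotheses (Corollary 1).

### 1.1 Related works

Convergence proofs for multi-timescale methods are mostly *ODE-based* or *Lyapunov-based*. The first kind goes back to Borkar (1997), and is applied to constrained reinforcement learning by Chow et al. (2017), Ma et al. (2021) and Yu et al. (2022). The closest result to ours is Theorem 3.2 of Deb and Bhatnagar (2021). It treats any number of timescales with bounded iterates, Lipschitz fields and globally stable equilibria, using Gronwall estimates and chain transitive sets. Borkar (2024) drops uniqueness and describes the limits by a differential inclusion. In the second kind, Vidyasagar (2026) applies the Robbins–Siegmund theorem to two globally exponentially stable timescales, and also obtains boundedness and rates. The last three works allow general vector fields, whereas we exploit a shared objective.

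Our ingredients are classical. Removing a convergent noise series and then arguing deterministically is standard for one timescale (see Delyon, 1996). The trapping step is a discrete form of the attractor arguments of Kushner and Clark (1978) and Benaïm (1996). The angle condition is the pseudogradient condition of Polyak and Tsypkin (1973), and Lemma 1 uses the envelope argument of Danskin (1967). Value gaps serve as Lyapunov functions in Yang et al. (2020) and Lee et al. (2026). Nested local optimality is studied by Jin et al. (2020).

On the negative side, cycling is known in min–max optimization (Hsieh et al., 2021) and in constrained reinforcement learning (Moskovitz et al., 2023). The bias of clipping is also known (Chen et al., 2020; Koloskova et al., 2023). Our counterexample embeds the oscillator of van der Pol (1926) in FAC-SIS.

## 2. Problem Formulations

Consider a Markov decision process with deterministic transitions $(s,a)\mapsto s'$, a policy $\pi_\theta$, a multiplier $\lambda_\xi$ and a safety index $\phi_\zeta$. Put
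$$Q_\phi(s,a)=\phi_\zeta(s')-\max\{\phi_\zeta(s)-\eta_D,0\}.$$
The index is *valid* if every state has an action with $Q_\phi<0$. FAC-SIS addresses $\min_\zeta\max_\xi\min_\theta L$, where
$$L(\theta,\xi,\zeta)=\mathbb E_{s,\,a\sim\pi_\theta}\big\{-v^{\pi_\theta}(s)+\lambda_\xi(s)Q_\phi(s,a)\big\}. \tag{1}$$
With a reparameterized action $a=f_\theta(\epsilon;s)$ and a soft critic $Q$, its sampled gradients are
$$G^1=\nabla_\theta\big(\alpha\log\pi_\theta-Q+\lambda_\xi Q_\phi\big),\qquad G^2=Q_\phi\nabla_\xi\lambda_\xi,\qquad G^3=\lambda_\xi\nabla_\zeta Q_\phi ,$$
where the first derivative is also taken through $a$.

Write $z=(z^1,z^2,z^3)=(\theta,\xi,\zeta)$, let $\nabla_i$ be the gradient in block $i$, and set $(\sigma_1,\sigma_2,\sigma_3)=(1,-1,1)$. The algorithm is
$$z^i_{k+1}=z^i_k-\sigma_i\beta_i(k)\,\mathrm{clip}(G^i_k),\qquad \mathrm{clip}(G)=G/\max\{1,\|G\|\}. \tag{2}$$
Let $\mathcal F_k$ be the history before step $k$.

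**Assumption 1 (Learning rates).** The rates are deterministic and nonnegative, with $\sum_k\beta_i(k)=\infty$, $\sum_k\beta_i(k)^2<\infty$, $\beta_2=o(\beta_1)$ and $\beta_3=o(\beta_2)$.

A skipped update has rate zero, and $b=o(a)$ means $b_k\le\rho_ka_k$ with $\rho_k\to0$. Remark 3 treats general update delays. The statement under examination is the following.

**Claim (Ma et al., 2021).** *Suppose that Assumption 1 holds, states and actions lie in compact sets, and every network $f$ satisfies $\|\nabla^2f\|\le c_0+c_1\|\nabla f\|$ for some constants $c_0,c_1$. Then $z_k$ converges almost surely to locally optimal certificate parameters with their locally optimal policy and multiplier.*

Theorem 2 disproves this claim. For the positive result, we replace its compactness and network assumptions by the following.

**Assumption 2 (Mean updates).** $L$ is $C^1$, and there are continuous maps $h_i$ such that $\mathbb E[\mathrm{clip}(G^i_k)\mid\mathcal F_k]-h_i(z_k)\to0$ almost surely.

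The original proof treats $L$ as smooth, takes the critic to be exact, and works with $h_i=\nabla_iL$. Assumption 2 asks for less. Sections 3 and 4 apply to any such $L$, whether or not it has the form (1).

## 3. Local Optimality of Certificate, Multiplier and Policy

This section makes "locally optimal" precise in a way that also supplies the Lyapunov functions.

### 3.1 Reduced Loss Functions

Let $Z_0$ be the whole parameter space, and let
$$Z_i=\{z:\nabla_1L(z)=0,\dots,\nabla_iL(z)=0\}.$$
Among the points of $Z_i$ that agree with $z$ in all blocks $j>i$, let $p_i(z)$ be the one nearest to $z$, whenever there is exactly one such nearest point. The *reduced loss* is $L_i=L\circ p_i$. Thus $L_0=L$, and $p_i$ fixes every point of $Z_i$.

**Definition 1 (Regular local optimum).** Every point is *0-regular*. For $i\ge1$, write $z=(x,u)$, where $x$ collects the first $i$ blocks. A point $\bar z\in Z_i$ is *$i$-regular* if it is $(i-1)$-regular and

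- (a) in some open neighborhood $X\times U$ of $\bar z$, the set $Z_i$ is the graph of a continuous map $x^*:U\to X$;
- (b) the gap $V_i=\sigma_i(L_{i-1}-L_i)$ is nonnegative near $\bar z$.

For $i=3$ there is no $u$, and (a) says that $\bar z$ is isolated in $Z_3$. A 3-regular point is called a *regular local optimum*.

Under (a), we have $p_i(x,u)=(x^*(u),u)$ near $\bar z$. Indeed, $x^*(u)$ is close to $x$ there, while every competitor lies outside $X$. So (b) makes sense.

In words, $\theta^*(\xi,\zeta)$ locally minimizes $L$. Given this response, $\xi^*(\zeta)$ locally maximizes the loss. Given both responses, $\zeta^*$ locally minimizes it. These are the nested optimizers used in the original proof.

### 3.2 Gradients of the Reduced Losses

**Lemma 1 (Envelope identity).** *Near an $i$-regular point, $L_i$ is $C^1$ and $\nabla L_i=(\nabla L)\circ p_i$. In particular, $\nabla_jL_i=0$ there for $j\le i$.*

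*Proof.* See Appendix A.1. ∎

**Remark 1.** If $L$ is $C^2$, then $\bar z\in Z_i$ is $i$-regular provided that $\sigma_j\nabla^2_{jj}L_{j-1}(\bar z)\succ0$ for $j=1,\dots,i$ in turn. At each stage, the implicit function theorem applied to $\nabla_jL_{j-1}=0$ gives (a) with a $C^1$ map. Local convexity gives (b), and Lemma 1 shows that $L_j$ is again $C^2$.

## 4. Convergence Analysis

Let $\Omega$ be the set of limit points of a run $(z_k)$.

**Theorem 1 (Corrected convergence theorem).** *Under Assumptions 1 and 2, the following holds for almost every run. The sequence $(\theta_k,\xi_k,\zeta_k)$ converges to a regular local optimum if and only if*

- **(C1)** *it is bounded;*
- **(C2)** *for each $i$, $\langle\nabla_iL,h_i\rangle>0$ at every point of $\Omega$ where $\nabla_iL\ne0$;*
- **(C3)** *for each $i$, every point of $\Omega\cap Z_i$ is $i$-regular.*

*Proof.* See Appendix B.1. ∎

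Conditions (C2) and (C3) can be checked in advance on any closed set known to contain the iterates, as we do in Section 5. Condition (C3) is the hypothesis needed for the original proof's passage from stationary points to nested local optimizers.

**Remark 2.** Condition (C2) holds if the gradients are exact, or if they are unbiased and never clipped. Unbiasedness alone does not give it. A sampled gradient equal to $-1$ with probability $2/3$ and to $3$ otherwise has mean $1/3$, but its clipped mean is $-1/3$.

The three-timescale form of Borkar's hypotheses is a special case.

**Corollary 1 (Classical hypotheses).** *Let Assumptions 1 and 2 hold with $h_i=\nabla_iL$ Lipschitz, and let $(z_k)$ be almost surely bounded. Suppose that the equations*
$$\dot\theta=-\nabla_1L(\theta,\xi,\zeta),\qquad \dot\xi=\nabla_2L(\theta^*(\xi,\zeta),\xi,\zeta),\qquad \dot\zeta=-\nabla_3L\big(\theta^*(\xi^*(\zeta),\zeta),\xi^*(\zeta),\zeta\big),$$
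*each with its slower variables fixed, have globally asymptotically stable equilibria $\theta^*(\xi,\zeta)$, $\xi^*(\zeta)$ and $\zeta^*$, the first two being Lipschitz maps. Then $z_k$ converges almost surely to the corresponding tuple, which is a regular local optimum.*

*Proof.* See Appendix B.2. ∎

## 5. Examples

This section answers two questions.

1. Can FAC-SIS fail to converge under the original assumptions, even with bounded iterates and no clipping?
2. Can (C1)–(C3) be verified from the data of a problem?

The two answers come from problems that differ in one sign. States and actions lie in $[-5,5]$, the dynamics are $s'=a$, and the safe set is $\{s\le0\}$. Take
$$r_\pm(a)=\frac1{20}\Big(4a\pm\frac{a^2}2-\frac{a^4}4\Big),\qquad \phi_\zeta(s)=\frac{s+0.01\sin^2\zeta}{20},\qquad \eta_D=1 .$$
Let $\chi:\mathbb R\to(-4,4)$ be smooth, with bounded first and second derivatives and with $\chi(t)=t$ for $|t|\le3.5$. The policy and multiplier are
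$$a=\chi(\theta)+\epsilon,\quad\epsilon\sim\mathrm{Unif}[-0.01,0.01],\qquad\qquad \lambda_\xi(s)=4+\chi(\xi).$$
The critics are exact, as in the original proof. The discount factor, entropy weight and replay distribution of states are arbitrary.

The rates are any that satisfy Assumption 1 together with
$$\beta_1\le0.01,\qquad\beta_2\le\beta_1/10,\qquad\beta_3\le1 .$$
One choice is $10^{-2}(k+1)^{-0.6}$, $10^{-3}(k+1)^{-0.8}$ and $10^{-4}(k+1)^{-1}$, with or without the update intervals $3,12,24$ used by Ma et al.

All assumptions of the Claim hold, since the parameterizations have bounded second derivatives. Moreover, the multiplier lies in $[0,8]$, and the action $a=-1$ shows that every $\phi_\zeta$ is valid. Define two sets in the $(\theta,\xi)$-plane:
$$H=\{|\theta|\le2,\ |\xi|\le3,\ |\theta+\xi|\le2\},\qquad R=\{|\theta-\xi|<0.1,\ |\xi|<0.2\}.$$

**Theorem 2 (The original claim is false).** *Let $z_0\in K=H\times[-1,1]$. For either reward, the iterates stay in $K$ and no gradient is clipped. Furthermore:*

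1. *With reward $r_+$ and $(\theta_0,\xi_0)\notin R$, the sequence $(\theta_k,\xi_k)$ fails to converge for every realization of the noise.*
2. *With reward $r_-$, conditions (C1)–(C3) hold and $z_k\to(0,0,0)$ almost surely.*

*Proof.* See Appendix C. ∎

Part 1 excludes convergence itself, so it refutes the Claim under any definition of local optimality.

## 6. Conclusion

The convergence theorem for FAC-SIS does not hold under its stated assumptions. Its conclusion does hold when the iterates are bounded, the mean clipped updates point the right way, and the partially stationary limit points are regular optimizers. These conditions are also necessary for convergence to a regular local optimum.

Our result does not establish boundedness in general, or the validity of the limiting certificate. It also leaves out nonsmooth losses and non-isolated optima, both of which can occur with neural networks.

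## Appendix A. Theoretical Results in Section 3

### A.1 Proof of Lemma 1

We use induction on $i$. The case $i=0$ is Assumption 2, and $i=3$ is immediate because $p_3$ is locally constant with value in $Z_3$.

Otherwise, work near the given point and put $F=\sigma_iL_{i-1}$ and $f(u)=F(x^*(u),u)$. The map $p_{i-1}$ fixes $(x^*(u),u)$, so $f(u)=\sigma_iL_i(x,u)$. Condition (b) therefore reads $f(u)\le F(x,u)$, which gives
$$F(x^*(u'),u')-F(x^*(u'),u)\ \le\ f(u')-f(u)\ \le\ F(x^*(u),u')-F(x^*(u),u).$$
Since $F$ is $C^1$ and $x^*$ is continuous, both outer terms equal $\langle\nabla_uF(x^*(u),u),u'-u\rangle+o(\|u'-u\|)$. By the induction hypothesis, $\nabla_uL_i=(\nabla_uL)\circ p_i$. Also $\nabla_xL_i=0=(\nabla_xL)\circ p_i$. These gradients are continuous. ∎

## Appendix B. Theoretical Results in Section 4

### B.1 Proof of Theorem 1

If $z_k$ converges to a regular local optimum, then (C1) and (C3) hold and (C2) is vacuous. For the other direction, we remove the noise and then show by induction that $\Omega\subset Z_i$ for every $i$.

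**Removing the noise.** Let $M^i_k=\mathrm{clip}(G^i_k)-\mathbb E[\mathrm{clip}(G^i_k)\mid\mathcal F_k]$. Since $\|M_k^i\|\le2$, the partial sums of $\sum_k\beta_i(k)M^i_k$ form an $L^2$-bounded martingale, and so converge almost surely. Fix a run on which these series converge, the limits in Assumption 2 hold, and (C1)–(C3) are true. Put
$$y^i_k=z^i_k-\sigma_i\sum_{n\ge k}\beta_i(n)M^i_n .$$
Then $y_k-z_k\to0$, so $(y_k)$ has the same nonempty compact limit set $\Omega$. As $h_i$ is uniformly continuous on bounded sets, (2) becomes
$$y^i_{k+1}=y^i_k-\sigma_i\beta_i(k)\big(h_i(y_k)+o(1)\big). \tag{3}$$
In particular, $y_{k+1}-y_k\to0$.

**Timescale $i$.** Suppose that $\Omega\subset Z_{i-1}$, which is trivial for $i=1$, and let $A=\Omega\cap Z_i$. By (C3), Lemma 1 applies to $L_{i-1}$ on an open set $O\supset\Omega$. On $O$ define the continuous function
$$w=\langle\nabla_iL_{i-1},h_i\rangle .$$
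On $\Omega$ it equals $\langle\nabla_iL,h_i\rangle$, so (C2) gives $w>0$ on $\Omega\setminus A$.

Let $\Phi$ be $C^1$ on an open subset of $O$, with $\nabla_j\Phi=0$ for $j<i$ and $\nabla_i\Phi=\sigma_i\nabla_iL_{i-1}$. For $y_k$ in a fixed compact subset of its domain, the mean value theorem and (3) give
$$\Phi(y_{k+1})-\Phi(y_k)=-\beta_i(k)\big(w(y_k)+o(1)\big). \tag{4}$$
Here the faster blocks contribute nothing, and each slower block $j$ contributes $O(\beta_j)=o(\beta_i)$.

**Some limit point is stationary.** Suppose that $A$ is empty. Then $w$ has a positive lower bound on a compact neighborhood of $\Omega$ in $O$, and this neighborhood contains $y_k$ for large $k$. Summing (4) with $\Phi=\sigma_iL_{i-1}$ gives $\Phi(y_k)\to-\infty$, which is impossible on a compact set. Hence $A\ne\emptyset$.

**Every limit point is stationary.** By (C3) and Lemma 1, the gap $V_i$ is nonnegative and is an admissible $\Phi$ on an open set containing $A$. Let $N$ be a compact neighborhood of $A$ inside that set.

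The gap vanishes on $A$. Conversely, a zero of $V_i$ in $\Omega\cap N$ is a local minimum of $V_i$, so $w=0$ there and the point lies in $A$. Consequently, for all small $\varepsilon>0$, we have $V_i>\varepsilon$ on the compact set $\Omega\cap\partial N$. For such an $\varepsilon$, let
$$B=\{z\in N:V_i(z)\le\varepsilon\}.$$
This is a compact neighborhood of $A$, so $y_k\in B$ infinitely often.

Suppose that $y_k\in B$ and $y_{k+1}\notin B$ for infinitely many $k$. Along a subsequence of these $k$, both points tend to some $z\in\Omega\cap B$. By the choice of $\varepsilon$, the point $z$ is interior to $N$. So eventually $y_{k+1}\in N$, and
$$V_i(y_k)\le\varepsilon<V_i(y_{k+1}).$$
This gives $V_i(z)=\varepsilon$, hence $z\notin A$ and $w(z)>0$. But then (4) gives $V_i(y_{k+1})\le V_i(y_k)$ far along the subsequence, a contradiction.

Thus $y_k$ eventually stays in $B$, and $\Omega\subset B$. Letting $\varepsilon\to0$ gives $\Omega=A\subset Z_i$, which completes the induction.

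**A single limit.** Now $\Omega\subset Z_3$. By (C3), the compact set $\Omega$ consists of isolated points, so it is finite. Since $y_{k+1}-y_k\to0$, the sequence eventually remains near just one of them. That point is the limit of $z_k$, and it is 3-regular. ∎

**Remark 3 (Delayed updates).** Suppose that block $i$ is updated only when $m_i$ divides $k$, and that the undelayed schedules are nonincreasing and satisfy Assumption 1. Put $m=m_1m_2m_3$ and sum (3) over $nm\le k<(n+1)m$. Then $(y_{nm})_n$ satisfies (3) with rates between $\beta_i(nm)$ and $m\beta_i(nm)$. These rates satisfy Assumption 1, and the limit set is unchanged. So the same proof covers arbitrary intervals $m_i$.

### B.2 Proof of Corollary 1

Conditions (C1) and (C2) are immediate. A globally asymptotically stable equilibrium is unique, so each $Z_i$ is globally the graph of a continuous map. This gives (a).

For (b), suppose inductively that all points of $Z_{i-1}$ are $(i-1)$-regular, and take any $z$. The $i$-th equation, started at $p_{i-1}(z)$, traces a curve in $Z_{i-1}$ that tends to $p_i(z)$. By Lemma 1, $\sigma_iL_{i-1}$ has derivative $-\|\nabla_iL\|^2\le0$ along this curve. Hence $V_i(z)\ge0$. So (C3) holds, and Theorem 1 applies. ∎

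## Appendix C. Theoretical Results in Section 5

### C.1 Gradients Computation

Since $\phi_\zeta<\eta_D$, we have $Q_\phi(s,a)=\phi_\zeta(a)$. The policy and the reward ignore the current state, so $Q(s,a)=r_\pm(a)+\text{const}$. The log-density of the sampled action is constant.

Put $g(a)=\pm a-a^3$. On $K$ we have $a=\theta+\epsilon$ and
$$G^1=\frac{\xi-g(a)}{20},\qquad G^2=\frac{a+0.01\sin^2\zeta}{20},\qquad G^3=\frac{(4+\xi)\sin2\zeta}{2000}.$$
All three are smaller than $1$ in absolute value, because $|a|\le2.01$ and $|\xi|\le3$. So clipping is inactive on $K$.

The sampled gradients are unbiased for the smooth function
$$L=\mathbb E_\epsilon\{-r_\pm(a)+\lambda_\xi\phi_\zeta(a)\}.$$
Up to a constant, this is (1) with $v^\pi$ weighted by $1-\gamma$, and it is (1) itself when the discount factor $\gamma$ is $0$. Assumption 2 holds by dominated convergence.

With $\tau_k=\beta_1(k)/20$ and $\nu_k=\beta_2(k)/20\le\tau_k/10$, a step from $K$ is
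$$\theta_{k+1}=\theta_k+\tau_k\big(g(a_k)-\xi_k\big),\qquad \xi_{k+1}=\xi_k+\nu_k(\theta_k+\delta_k), \tag{5}$$
where $|a_k-\theta_k|\le0.01$ and $|\delta_k|\le0.03$. Each coordinate moves by at most $0.01$. The bound on $\delta_k$ holds whether $G^2$ is evaluated before or after the policy update.

### C.2 Proof of Theorem 2

**Bounded iterates.** On $K$, the certificate update multiplies $\zeta$ by a factor in $[0,1]$. A constraint defining $H$ can be broken only from within $0.1$ of its bound. As $g$ is odd, it suffices to check the three upper bounds.

- If $\theta\ge1.9$, then $g(a)\le a-a^3<-4<\xi$. So $\theta$ does not increase.
- If $\xi\ge2.9$, then $\theta\le-0.9$. So $\xi$ does not increase.
- If $\theta+\xi\ge1.9$, then $a\ge-1.11$, and hence $g(a)+a\le1.4$ for either sign. Thus $g(a)-\xi\le1.4+0.01-1.9=-0.49$. The change in $\theta+\xi$ is at most $-0.49\tau_k+2.03\nu_k\le0$.

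Therefore the iterates stay in $K$.

**Part 1: the iterates never enter $R$.** Take $g(a)=a-a^3$, and suppose that step $k$ enters $R$ from outside. Then $|\theta_{k+1}|<0.3$, so $|\theta_k|<0.31$ and $|a_k|^3<0.033$. For $u=\theta-\xi$, (5) gives
$$u_{k+1}=(1+\tau_k)u_k+\tau_k(\epsilon_k-a_k^3)-\nu_k(\theta_k+\delta_k).$$
It follows that
$$|u_{k+1}|\ge|u_k|+\tau_k\big(|u_k|-0.01-0.033-0.034\big).$$
If $|u_k|\ge0.1$, then $|u_{k+1}|\ge0.1$. Otherwise $|\xi_k|\ge0.2$, and $\theta_k+\delta_k=\xi_k+u_k+\delta_k$ has the sign of $\xi_k$, so $|\xi_{k+1}|\ge0.2$. Both cases contradict entry into $R$.

**Part 1: any limit would lie in $R$.** Suppose that $(\theta_k,\xi_k)\to(\bar\theta,\bar\xi)$. Since $\sum\nu_k=\infty$, the second equation of (5) forces $|\bar\theta|\le0.03$. Then $|g(a_k)|\le0.05$ for large $k$. Since $\sum\tau_k=\infty$, the first equation forces $|\bar\xi|\le0.05$. The limit therefore lies in the open set $R$, which the iterates never enter. So there is no limit.

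**Part 2.** Take $g(a)=-a-a^3$. Condition (C1) was shown above, and (C2) holds because $h_i=\nabla_iL$ on $K$. For (C3), we apply Remark 1 on $K$, where
$$20\nabla L=\big(\xi-\mathbb E\,g(\theta+\epsilon),\ \ \theta+0.01\sin^2\zeta,\ \ 0.01(4+\xi)\sin2\zeta\big).$$
First, $20\,\partial_\theta^2L=c:=1+3\,\mathbb E(\theta+\epsilon)^2>0$. Next, $\partial\theta^*/\partial\xi=-1/c$, so $20\,\partial_\xi^2L_1=-1/c<0$. Finally, $Z_3\cap K=\{(0,0,0)\}$, and $20\,\partial_\zeta^2L_2=0.08>0$ at that point. Theorem 1 now gives $z_k\to(0,0,0)$ almost surely. ∎
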